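\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{Solving Zero-sum Games with Few Best Responses\\ in Nearly Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum games with positive payoffs in which Player I has $n$ pure strategies and those of Player II are reached through an $\alpha$-approximate best response oracle. Hellerstein, Lidbetter and Pirutinsky compute $\alpha(1+\eps)$-optimal strategies for both players with $O(\alpha n\log n/\eps^2)$ oracle calls and $O(n)$ operations per call. Cutting plane methods need only $O(n\log(n/\eps))$ calls, but their total work is cubic in $n$. We give a randomized algorithm with the same approximation guarantee that uses, in expectation, $O(n\log(n/\eps))$ calls and $\tO(n^2/\eps^2)$ other operations. It thus has the oracle complexity of cutting plane methods and, up to logarithmic factors, the arithmetic cost of multiplicative weights. Neither bound depends on $\alpha$ or on the payoffs. We apply the algorithm to a search game with precedence constraints.
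\end{abstract}

\section{Introduction}

Suppose a maximizer, Player I, chooses one of $n$ pure strategies $i$, a minimizer, Player II, chooses a pure strategy $j$ from a finite set too large to list, and the payoff is $C(i,j)>0$. Against any mixed strategy of Player I, an oracle supplies a reply whose expected payoff is within a factor $\alpha$ of the least possible. We seek mixed strategies for both players that guarantee the value of the game up to a factor $\alpha(1+\eps)$.

An algorithm for this problem has two costs: the number of oracle calls, and the work done between them. The main theorem of Hellerstein, Lidbetter and Pirutinsky (2019, Theorem 2) keeps the second cost low, but the number of calls grows like $1/\eps^2$. We show that this growth can be made logarithmic while the work increases by only a polylogarithmic factor. The precise statement is Theorem~\ref{thm:main}.

\subsection{Example: Searching in Boxes with Precedence Constraints}\label{sec:example}

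In the game PREC of Hellerstein et al.\ (2019), a Hider picks one of $n$ boxes, each of which has a search cost. A Searcher opens the boxes in an order that respects a directed acyclic graph with $m\ge n$ arcs, and pays for every box opened until the Hider is found. Finding a best response is an NP-hard scheduling problem. For polynomially bounded integer costs, a factor close to $2$ can be achieved in time $m^{1+o(1)}$.

With this oracle, the running time bound is $nm^{1+o(1)}/\eps^2$ for multiplicative weights and $nm^{1+o(1)}+\tO(n^3)$ for cutting planes. Ours is $nm^{1+o(1)}+\tO(n^2/\eps^2)$. When $m=n^{3/2}$ and $\eps=n^{-1/4}$, both earlier bounds are $n^{3+o(1)}$ and the new one is $n^{5/2+o(1)}$.

\subsection{Overview of Paper}

Earlier algorithms fall into two families. The first uses multiplicative weights or related potentials. Hellerstein et al.\ (2019) build on the update rule of Garg and K\"onemann (2007). For the packing problem faced by Player II, Jansen and Zhang (2008) give a bound that is independent of $\alpha$.

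The second family consists of the cutting plane methods of Vaidya (1996) and Lee, Sidford and Wong (2015), and their successors. Jiang, Lee, Song and Wong (2020) reduced the amortized work per call to $O(n^2)$, and Obozov and Gasnikov (2026) recently achieved this deterministically. These are methods for general convex problems, and the table lists their standard bounds.

\begin{center}
\begin{tabular}{lll}
\hline
 & Oracle calls & Other operations\\ \hline
Hellerstein et al. & $O(\alpha n\eps^{-2}\log n)$ & $\tO(\alpha n^2/\eps^2)$\\
Jansen and Zhang & $O(n(\log n+\eps^{-2}\log\eps^{-1}))$ & $\tO(n^2/\eps^2)$\\
Cutting plane methods & $O(n\log(n/\eps))$ & $O(n^3\log(n/\eps))$\\
Theorem~\ref{thm:main} & $O(n\log(n/\eps))$ & $\tO(n^2/\eps^2)$\\ \hline
\end{tabular}
\end{center}

Our contribution is to attain the two bounds in the last row together. For $\eps=n^{-a}$ with $0<a<1/2$, this saves a polynomial factor in calls over the first family and a polynomial factor in work over the second. Fast solvers for explicit packing problems, such as those of Koufogiannakis and Young (2014) and Diakonikolas and Kornowski (2026), need the whole payoff matrix or products with it, so they do not apply here.

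Section~\ref{sec:cut} presents a cutting plane method that stores randomly sparsified cuts and scales each new cut so that a potential rises by a constant. Taking the minimum of a penalty function as the potential, and counting cuts by a determinant, are ideas found in Atkinson and Vaidya (1995); see also Ene and Nguyen (2026). Our treatment of old cuts resembles that of Obozov and Gasnikov (2026), who retain the tangent of a deleted penalty. The sparsification rule is that of Arora, Hazan and Kale (2006). Player II's strategy is an accuracy certificate in the sense of Nemirovski, Onn and Rothblum (2010).

The main difficulty is that a sparse sample is inaccurate on strategies that concentrate on a few rows, yet Player II needs a guarantee against every row. We therefore sample each row at $O(\log n)$ different resolutions. Section~\ref{sec:time} shows that few of the fine samples matter in any one round, and that they can be identified cheaply. Section~\ref{sec:app} treats PREC.

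\section{Preliminaries}

Let $n\ge2$ and $0<\eps\le1$. We extend $C$ to mixed strategies by taking expectations, and write $V^*$ for the value. Given a mixed strategy $x$, the oracle returns a pure strategy $j$ with $C(x,j)\le\alpha\min_{j'}C(x,j')$. Its choice may depend on everything that has happened so far. Each call is followed by the evaluation of the $n$ payoffs $C(i,j)$, and no other payoffs are used.

Arithmetic operations, comparisons and uniform draws from $[0,1]$ have unit cost. The notation $\tO$ hides powers of $\log(n/\eps)$, and \emph{polynomially bounded} means at most $(n/\eps)^{O(1)}$. Unmarked norms are Euclidean for vectors and spectral for matrices.

We use the matrix Freedman inequality (Tropp 2011, Corollary 1.3). Let $(Y_k)$ be a finite martingale difference sequence of $d_1\times d_2$ matrices with $\|Y_k\|\le b$. Suppose that $\sum_k\mathbb E_{k-1}Y_kY_k^\top$ and $\sum_k\mathbb E_{k-1}Y_k^\top Y_k$ always have norm at most $v$. Then, for $\nu>0$,
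\begin{equation}\label{eq:freedman}
\Pr\Big(\Big\|\sum_kY_k\Big\|\ge\nu\Big)\le(d_1+d_2)\exp\Big(-\frac{\nu^2}{2v+2b\nu/3}\Big).
\end{equation}

Cuts will be penalized by the smoothed hinge functions
\[
\psi_\kappa(u)=\max_{0\le r\le1}\{ru+\kappa r(1-r)\}=
\begin{cases}(u+\kappa)^2/(4\kappa)&\text{if }|u|\le\kappa,\\ \max\{u,0\}&\text{if }|u|\ge\kappa,\end{cases}
\]
for $\kappa\in\{1,16\}$. They are nonnegative, nondecreasing, convex and differentiable, and $\psi'_\kappa(u)$ is the maximizing $r$. Also $\psi_{16}(0)=4$ and $0\le\psi_{16}-\psi_1\le4$. Strong concavity of the maximand in $r$ gives
\begin{equation}\label{eq:breg}
\psi_\kappa(u')\ge\psi_\kappa(u)+\psi'_\kappa(u)(u'-u)+\kappa\big(\psi'_\kappa(u')-\psi'_\kappa(u)\big)^2 .
\end{equation}

\section{Sparse Cutting Plane Approach}\label{sec:cut}

We describe the algorithm and prove that its strategies are good, leaving the implementation of one step to Section~\ref{sec:time}.

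Let $h=\lceil\log_4n\rceil$. Let $T=2^p$ be the least power of two that is at least $cn\ln(n/\eps)$, where $c$ is a sufficiently large absolute constant. In particular $T\ge n\ln n$ and $T\ge n(h+1)$. Put
\[
\nu=\frac1{20p},\qquad \Gamma=\frac{224\,T}{\eps n},\qquad \tau=\frac{\nu^2}{4\Gamma(p+3)},
\]
so that $1\le\Gamma\le1/\tau=\tO(1/\eps)$.

There is a variable $z_{i\ell}\ge0$ for each pure strategy $i$ of Player I and each \emph{level} $\ell\in\{0,\dots,h\}$. Define
\[
X(z)_i=\frac1n\sum_\ell2^\ell z_{i\ell},\qquad R(z)=\frac12\|z\|^2+12\sum_{i,\ell}\ell\,2^\ell z_{i\ell}.
\]
The vector $X(z)$ is an unnormalized strategy of Player I. Higher levels will be sampled more finely, and the linear term of $R$ discourages their use.

The algorithm maintains a function of the form
\begin{equation}\label{eq:model}
F(z)=R(z)+\sum_s\psi_{\kappa_s}(u_s(z)),
\end{equation}
with one affine function $u_s$, called a \emph{cut}, for each past round. Write $r_s(z)=\psi'_{\kappa_s}(u_s(z))$. We call $z\ge0$ a \emph{center} of $F$ if
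\begin{equation}\label{eq:center}
\nabla F(z)\cdot(z'-z)+\tfrac14\|z'-z\|^2\ge-\tfrac14\quad\text{for all }z'\ge0 .
\end{equation}
The minimizer of $F$ over $z\ge0$ is one example. By \eqref{eq:breg} and \eqref{eq:center}, every center $z$ satisfies
\begin{equation}\label{eq:growth}
F(z')\ge F(z)-\tfrac14+\tfrac14\|z'-z\|^2+\sum_s\kappa_s\big(r_s(z')-r_s(z)\big)^2\quad\text{for all }z'\ge0 .
\end{equation}

Start with $F_0=R$, its center $z_0=0$, and weights $\omega_i=1$. Write $\Phi_t=F_t(z_t)$, and let $\mathbf 1$ be the all-ones vector. For $t=1,\dots,T$, do the following.

\begin{enumerate}
\item Let $w_{ti}=\frac12\big(1/n+\omega_i/\sum_{i'}\omega_{i'}\big)$. Call the oracle on the mixed strategy $x_t$ proportional to $X(z_{t-1})+\frac\eps2w_t$, and let $j_t$ be the reply.
\item Set
\[
v_t=C(x_t,j_t),\quad a_{ti}=\frac{C(i,j_t)}{v_t},\quad \gamma_t=\frac1{1+a_t\cdot w_t},\quad g_t=\frac{32\gamma_t}{\eps n}(a_t-\mathbf 1).
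\]
Multiply each $\omega_i$ by $1+\gamma_ta_{ti}/(2n)$.
\item Let $\bar m_{t,i\ell}=2^\ell g_{ti}$. Form $m_t$ by rounding the entries of $\bar m_t$ independently, as follows. An entry at level $\ell$ with absolute value at least $\tau2^{-\ell}$ is kept. A smaller entry is replaced by $\tau2^{-\ell}$ times its sign with probability $|\bar m_{t,i\ell}|/(\tau2^{-\ell})$, and by zero otherwise.
\item For $\beta\in[0,1]$ let
\[
F^\beta(z)=F_{t-1}(z)+\psi_{16}\big(-\beta m_t\cdot(z-z_{t-1})\big).
\]
A \emph{trial} of $\beta$ computes a center $z$ of $F^\beta$ and its \emph{gain} $F^\beta(z)-\Phi_{t-1}$. Try $\beta=1$, and accept it if the gain is at least $1$. Otherwise bisect $[0,1]$: a midpoint with gain above $2$ becomes the left endpoint, one with gain below $1$ becomes the right endpoint, and any other is accepted. Let $\beta_t$ be the accepted value and $z_t$ its center. The new cut is $u_t(z)=-\beta_tm_t\cdot(z-z_{t-1})$, with $\kappa_t=16$.
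\item \emph{Retire} every cut $s\le t$ with $\kappa_s=16$ and $|u_s(z_t)|\ge16$, by changing $\kappa_s$ to $1$. Call the resulting function $F_t$.
\end{enumerate}

Step 5 changes neither the value nor the derivative of any penalty at $z_t$. Hence $z_t$ is a center of $F_t$, and $\Phi_t-\Phi_{t-1}$ is the accepted gain.

The \emph{state} of a point $z$ with respect to a function \eqref{eq:model} is $\sigma=(z,\rho)$. Here $\rho\in[0,1]^T$ has entries $\rho_s=\beta_sr_s(z)$ for the cuts present, and zero for later rounds. Let $\sigma_t$ be the state of $z_t$ with respect to $F_t$.

At the end, let $\hat v=\max_tv_t$ and let $\hat x$ be an $x_t$ attaining this maximum. With $\rho$ taken from $\sigma_T$, let $\hat y$ play $j_t$ with probability proportional to $\rho_t\gamma_t/v_t$.

We first bound the rounding errors. Let $N$ be the matrix with rows $N_t=m_t-\bar m_t$. If the run is interrupted, the entries not yet generated are taken to be zero.

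\begin{lemma}\label{lem:noise}
Whatever nonnegative points Step 4 returns, $(h+1)\|g_t\|_1\le\Gamma$ for all $t$, and $\sum_t|g_{ti}|\le\Gamma$ for all $i$. With probability at least $3/4$, $\|N\|\le\nu$.
\end{lemma}

\begin{proof}
Since $\gamma_ta_t\cdot w_t\le1$, we have
\[
\gamma_t\sum_ia_{ti}\le2n\qquad\text{and}\qquad\gamma_t\sum_i\omega_ia_{ti}\le2\sum_i\omega_i,
\]
where the weights are those before the update. The first inequality gives $\|g_t\|_1\le96/\eps\le\Gamma/(h+1)$. The second shows that $\sum_i\omega_i$ grows by a factor of at most $1+1/n$ per round. As $1+y\ge2^y$ on $[0,1]$, the final weights satisfy
\[
2^{\sum_t\gamma_ta_{ti}/(2n)}\le\omega_i\le ne^{T/n}.
\]
Thus $\sum_t\gamma_ta_{ti}\le3(n\ln n+T)\le6T$, and $\sum_t|g_{ti}|\le32\cdot7T/(\eps n)=\Gamma$.

Now reveal the entries of $N$ one at a time. Given the past, $N_{t,i\ell}$ has mean zero, absolute value at most $\tau$, and variance at most $\tau2^{-\ell}|\bar m_{t,i\ell}|=\tau|g_{ti}|$. The two variance matrices in Freedman's inequality are diagonal, and by the first part their entries are at most $\tau\Gamma$. So \eqref{eq:freedman} bounds the failure probability by
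\[
2T\exp\big(-\nu^2/(4\tau\Gamma)\big)=2Te^{-p-3}\le1/4.\qedhere
\]
\end{proof}

For the rest of this section, assume that every trial does return a center.

\begin{lemma}\label{lem:step}
In round $t$, for every $\beta\in[0,1]$, the state $\sigma^\circ$ of the minimizer $z^\circ$ of $F^\beta$ over $z\ge0$ satisfies $\|\sigma^\circ-\sigma_{t-1}\|\le5$. Step 4 ends after $O(\log(n/\eps))$ trials, and $1\le\Phi_t-\Phi_{t-1}\le17/4$.
\end{lemma}

\begin{proof}
We have $F_{t-1}(z^\circ)\le F^\beta(z^\circ)\le F^\beta(z_{t-1})=\Phi_{t-1}+4$. By \eqref{eq:growth} for $F_{t-1}$, the coordinates of $z$ and of the old cuts contribute at most $17$ to $\|\sigma^\circ-\sigma_{t-1}\|^2$. The new cut contributes at most $1$.

Let $\phi(\beta)=\min_{z\ge0}F^\beta(z)-\Phi_{t-1}$, so $\phi(\beta)\le4$. By \eqref{eq:growth}, the gain of a trial lies in $[\phi(\beta),\phi(\beta)+1/4]$, and $\phi(0)\ge15/4$. During the bisection, therefore, $\phi>7/4$ at the left endpoint and $\phi<1$ at the right endpoint. All the minimizers lie within distance $5$ of $z_{t-1}$ and $\psi_{16}$ is $1$-Lipschitz, so $\phi$ is $5\|m_t\|$-Lipschitz. Since $\|m_t\|$ is polynomially bounded, the interval can be halved only $O(\log(n/\eps))$ times.
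\end{proof}

Over many rounds, the state moves much less than the triangle inequality would allow. Let $k_t$ be $t$ plus the number of cuts retired in rounds $1,\dots,t$, so that $k_t\le2T$.

\begin{lemma}\label{lem:move}
For $0\le s<t$, we have $\|\sigma_t-\sigma_s\|^2\le19(k_t-k_s)$. In particular $\|\sigma_t\|^2\le38T$.
\end{lemma}

\begin{proof}
Suppose $d$ cuts are retired in rounds $s+1,\dots,t$. Each retirement lowers the function by at most $4$ at any point, and new penalties are nonnegative. Hence
\[
F_s(z_t)\le\Phi_t+4d\le\Phi_s+\tfrac{17}4(t-s)+4d .
\]
Apply \eqref{eq:growth} to $F_s$. The coordinates of $z$, together with those of the cuts of $F_s$ whose $\kappa$ has not changed, contribute at most $17(t-s)+16d+1$ to $\|\sigma_t-\sigma_s\|^2$. At most $t-s+d$ other coordinates change, each by at most $1$. The total is at most $19(t-s+d)$. Finally, $\sigma_0=0$.
\end{proof}

Let $S$ be the set of cuts that have $\beta_t<1$ and are never retired. The next proof ends with the determinant argument used to bound the eluder dimension of linear functions (Russo and Van Roy 2013).

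\begin{lemma}\label{lem:det}
If $\|N\|\le1$, then $|S|=O(n\log(n/\eps))$, with a constant that does not depend on $c$.
\end{lemma}

\begin{proof}
Fix $t\in S$ and let $\Delta=z_t-z_{t-1}$. For $s\in S$ with $s<t$, both $u_s(z_{t-1})$ and $u_s(z_t)$ lie in $(-16,16)$, where $\psi'_{16}(u)=1/2+u/32$. The gain in round $t$ is at most $2$, so \eqref{eq:growth} for $F_{t-1}$ gives
\[
\psi_{16}(-\beta_tm_t\cdot\Delta)+\frac14\|\Delta\|^2+\frac1{64}\sum_{s\in S,\,s<t}(\beta_sm_s\cdot\Delta)^2\le\frac94 .
\]
All three terms are nonnegative, and $\psi_{16}(u)>9/4$ for $u>-4$. Hence $\beta_tm_t\cdot\Delta\ge4$, $\|\Delta\|\le3$, and the sum is at most $12^2$. Put $b_s=\beta_s\bar m_s$. Since $\|N\Delta\|\le3$,
\[
b_t\cdot\Delta\ge1\qquad\text{and}\qquad\sum_{s\in S,\,s<t}(b_s\cdot\Delta)^2\le15^2 .
\]
So $H_t=I+\sum_{s\in S,\,s<t}b_sb_s^\top$ satisfies $\Delta^\top H_t\Delta\le234$. By Cauchy--Schwarz, $b_t^\top H_t^{-1}b_t\ge1/234$. Adding $b_tb_t^\top$ to $H_t$ therefore multiplies the determinant by at least $235/234$.

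The vectors $b_t$ lie in a common subspace of dimension $n$, and $\|b_t\|^2\le K:=6n(96/\eps)^2$. The inequality of arithmetic and geometric means gives
\[
(235/234)^{|S|}\le\det\Big(I+\sum_{t\in S}b_tb_t^\top\Big)\le(1+K|S|/n)^n .
\]
With $y=|S|/n$, this implies $y\ln(235/234)\le\ln(1+y)+\ln(1+K)$, so $y=O(\log K)$.
\end{proof}

\begin{lemma}\label{lem:cert}
If $\|N\|\le\nu$, then $\hat y$ is well defined and $C(i,\hat y)\le(1+\eps)\hat v$ for every $i$.
\end{lemma}

\begin{proof}
Take $\kappa_t$, $r_t=r_t(z_T)$ and $\rho_t=\beta_tr_t$ at the end of the run, and let
\[
L(z)=R(z)+\sum_t\big[r_tu_t(z)+\kappa_tr_t(1-r_t)\big].
\]
This quadratic has Hessian $I$, and the same value and gradient as $F_T$ at $z_T$. By \eqref{eq:center} and Lemma~\ref{lem:step},
\begin{equation}\label{eq:L}
L(z)\ge\Phi_T-\tfrac14\ge T-\tfrac14\quad\text{for all }z\ge0 .
\end{equation}

Fix $i$, and let $z^*$ have the single nonzero entry $z^*_{ih}=n2^{-h}$. Then $X(z^*)$ is the $i$th unit vector, $\|z^*\|^2\le n$, and $R(z^*)\le n/2+12hn$. From $(a_t-\mathbf 1)\cdot x_t=0$ and the definition of $x_t$, we get
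\[
(a_t-\mathbf 1)\cdot X(z_{t-1})=-\frac\eps2(a_t\cdot w_t-1)=-\frac\eps2\Big(\frac1{\gamma_t}-2\Big).
\]
Since $\bar m_t\cdot z=ng_t\cdot X(z)$ for all $z$, it follows that
\[
\bar m_t\cdot(z^*-z_{t-1})=16+\frac{32\gamma_t}\eps(a_{ti}-1-\eps).
\]
Substituting $z=z^*$ in \eqref{eq:L} yields
\begin{equation}\label{eq:sum}
\begin{split}
\frac{32}\eps\sum_t\rho_t\gamma_t(a_{ti}-1-\eps)\le{}& R(z^*)-T+\tfrac14+\sum_t\big[\kappa_tr_t(1-r_t)-16\rho_t\big]\\
&-\rho^\top Nz^*+\sum_t\rho_tN_t\cdot z_{t-1}.
\end{split}
\end{equation}

The bracket is at most $0$ if $\beta_t=1$, at most $1/4$ if cut $t$ is retired, and at most $4$ if $t\in S$. The brackets therefore sum to at most $T/4+4|S|$. Also $|\rho^\top Nz^*|\le\nu\sqrt{Tn}\le T/20$.

For the last sum we use binary expansions. For $0\le k<p$ and each multiple $b$ of $2^{k+1}$ in $[0,T)$, let $I_{k,b}=\{t:b+2^k\le t-1<b+2^{k+1}\}$. Then $z_{t-1}$ is the sum of $z_{b+2^k}-z_b$ over the pairs $(k,b)$ with $t\in I_{k,b}$. For fixed $k$ there are $T/2^{k+1}$ values of $b$. Each satisfies $\|\sum_{t\in I_{k,b}}\rho_tN_t\|\le\nu2^{k/2}$, and Lemma~\ref{lem:move} gives $\sum_b\|z_{b+2^k}-z_b\|^2\le38T$. Applying Cauchy--Schwarz for each $k$,
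\[
\sum_t\rho_tN_t\cdot z_{t-1}\le p\,\nu\sqrt{T/2}\,\sqrt{38T}\le T/4 .
\]

The right side of \eqref{eq:sum} is thus at most $n/2+12hn+4|S|+1/4-9T/20$. By Lemma~\ref{lem:det}, this is negative when $c$ is large enough. In particular $\rho\ne0$, and
\[
C(i,\hat y)=\frac{\sum_t\rho_t\gamma_ta_{ti}}{\sum_t\rho_t\gamma_t/v_t}\le(1+\eps)\frac{\sum_t\rho_t\gamma_t}{\sum_t\rho_t\gamma_t/v_t}\le(1+\eps)\hat v.\qedhere
\]
\end{proof}

\section{Implementation and Running Time}\label{sec:time}

It remains to carry out a trial in $\tO(n/\eps^2)$ operations. Call the run \emph{regular} up to a given moment if the rows of $N$ generated so far form a matrix of norm at most $\nu$, and all completed trials have returned centers. Lemmas~\ref{lem:step} and~\ref{lem:move} apply to a run for as long as it is regular.

Let $M$ be the matrix whose rows are the vectors $m_t$ generated so far. We store the nonzero entries of each column in a list.

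\begin{lemma}\label{lem:sparse}
In a regular run, column $(i,\ell)$ of $M$ has at most $6\cdot4^\ell/\tau^2$ nonzero entries. In the submatrix formed by any set $W$ of columns, the squares of the $\ell_1$ norms of all rows and columns sum to at most $72\tau^{-2}\sum_{(i,\ell)\in W}4^\ell$.
\end{lemma}

\begin{proof}
If $|m_{t,i\ell}|>2|\bar m_{t,i\ell}|$, then $|m_{t,i\ell}|=\tau2^{-\ell}$ and $|N_{t,i\ell}|\ge\tau2^{-\ell}/2$. So in every case
\[
2^{-\ell}|m_{t,i\ell}|\le2|g_{ti}|+4N_{t,i\ell}^2/\tau .
\]
Each row and column of $N$ has norm at most $1$. By Lemma~\ref{lem:noise} and $\Gamma\le1/\tau$,
\[
\sum_t|m_{t,i\ell}|\le6\cdot2^\ell/\tau\qquad\text{and}\qquad\sum_{i,\ell}2^{-\ell}|m_{t,i\ell}|\le6/\tau .
\]
Nonzero entries at level $\ell$ have absolute value at least $\tau2^{-\ell}$, which proves the first claim. For the second, the columns contribute at most $36\tau^{-2}\sum_W4^\ell$. By Cauchy--Schwarz, the rows contribute
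\[
\sum_t\Big(\sum_W|m_{t,i\ell}|\Big)^2\le\frac6\tau\sum_t\sum_W2^\ell|m_{t,i\ell}|\le\frac{36}{\tau^2}\sum_W4^\ell.\qedhere
\]
\end{proof}

We now construct a set $W$ with $\sum_W4^\ell=\tO(n)$ that contains the support of the minimizer. For $\sigma=(z,\rho)$, define $P_{i\ell}(\rho)=2^{-\ell}\sum_t\rho_tm_{t,i\ell}$. For $\ell\ge1$, define the \emph{score}
\[
\theta_{i\ell}(\sigma)=2^{1-\ell}z_{i,\ell-1}+P_{i\ell}(\rho)-P_{i,\ell-1}(\rho).
\]
The score is linear in $\sigma$. The score of a past state does not change when new rows are added to $M$, because the corresponding entries of $\rho$ are zero.

Each level $\ell\ge1$ keeps a past state $\sigma^{(\ell)}$, initially zero. At the start of round $t$, if $\|\sigma_{t-1}-\sigma^{(\ell)}\|>2^\ell$, we \emph{refresh} the level: we set $\sigma^{(\ell)}=\sigma_{t-1}$ and recompute its $n$ scores. Lazy updates at several scales are a familiar device; see, for example, Jiang et al.\ (2020). The \emph{working set} $W$ consists of all pairs $(i,0)$ and all pairs $(i,\ell)$ with $\ell\ge1$ and $\theta_{i\ell}(\sigma^{(\ell)})>1$.

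\begin{lemma}\label{lem:work}
In a regular run, $\sum_W4^\ell\le n+342hT$, and the minimizer of every $F^\beta$ is supported on the current $W$. Maintaining $W$ takes $\tO(n^2/\eps^2)$ operations in total.
\end{lemma}

\begin{proof}
The unrounded parts of $P_{i\ell}$ and $P_{i,\ell-1}$ are equal, so
\[
2^\ell\theta_{i\ell}(\sigma)=2z_{i,\ell-1}+(N^\top\rho)_{i\ell}-2(N^\top\rho)_{i,\ell-1}.
\]
By Cauchy--Schwarz and $\|N\|\le1$,
\begin{equation}\label{eq:score}
4^\ell\sum_i\theta_{i\ell}(\sigma)^2\le9\|\sigma\|^2
\end{equation}
for every vector $\sigma$. Taking $\sigma=\sigma^{(\ell)}$ and using Lemma~\ref{lem:move}, each level $\ell\ge1$ contributes at most $342T$ to $\sum_W4^\ell$.

Let $\sigma^\circ=(z^\circ,\rho^\circ)$ be the state of the minimizer of $F^\beta$. The partial derivative of $F^\beta$ in coordinate $(i,\ell)$ at $z^\circ$ is
\[
2^\ell\big(2^{-\ell}z^\circ_{i\ell}+12\ell-P_{i\ell}(\rho^\circ)\big).
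\]
It is nonnegative, and it is zero if $z^\circ_{i\ell}>0$. Suppose $(i,\ell)\notin W$, so that $\ell\ge1$. By Lemma~\ref{lem:step}, $\|\sigma^\circ-\sigma^{(\ell)}\|\le2^\ell+5$. Applying \eqref{eq:score} to this difference gives
\[
\theta_{i\ell}(\sigma^\circ)\le1+3(1+5\cdot2^{-\ell})<12 .
\]
Since the partial derivative in coordinate $(i,\ell-1)$ is nonnegative,
\[
P_{i\ell}(\rho^\circ)\le\theta_{i\ell}(\sigma^\circ)+12(\ell-1)<12\ell .
\]
The partial derivative in coordinate $(i,\ell)$ is therefore positive, and $z^\circ_{i\ell}=0$.

By Lemma~\ref{lem:move}, level $\ell$ is refreshed at most $38T/4^\ell$ times. By Lemma~\ref{lem:sparse}, each refresh costs $O(n4^\ell/\tau^2+T)$. The product is $\tO(n^2/\eps^2)$ for each of the $h$ levels. The distance tests cost $O(hT)$ per round.
\end{proof}

On the working set we use a variance-reduced coordinate method. Variance reduction for saddle point problems is due to Balamurugan and Bach (2016), and bounds of the following kind are due to Carmon, Jin, Sidford and Tian (2020). The Appendix proves the version we need.

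\begin{lemma}\label{lem:solver}
Let $B$ be a matrix with $d$ rows and columns in total. Let $z^\circ$ minimize
\[
f(z)=\tfrac12\|z\|^2+e\cdot z+\sum_s\psi_{\kappa_s}\big(b_s-(Bz)_s\big)
\]
over $z\ge0$, where $e,b$ are given vectors and $\kappa_s\in\{1,16\}$. Let $Q$ be the sum of $d$, the number of nonzero entries of $B$, and the squared $\ell_1$ norms of its rows and columns. For any integer $k\ge1$, a random point $z\ge0$ with $\mathbb E\|z-z^\circ\|^2\le2^{-k}(\|z^\circ\|^2+d)$ can be computed in $O(kQ\log d)$ operations.
\end{lemma}

\begin{theorem}\label{thm:main}
Consider a game with positive payoffs, $n\ge2$ pure strategies for Player I, and an $\alpha$-approximate best response oracle. For any $0<\eps\le1$, there is a randomized algorithm whose output $\hat x,\hat y$ always satisfies
\begin{align*}
C(x,\hat y)&\le\alpha(1+\eps)V^*&&\text{for every strategy $x$ of Player I, and}\\
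C(\hat x,y)&\ge\frac{V^*}{\alpha(1+\eps)}&&\text{for every strategy $y$ of Player II.}
\end{align*}
In expectation it uses $O(n\log(n/\eps))$ oracle calls, $O(n^2\log(n/\eps))$ payoff evaluations, and $n^2\eps^{-2}\log^{O(1)}(2n/\eps)$ other operations. The constants are absolute, and the algorithm need not know $\alpha$.
\end{theorem}

\begin{proof}
To perform a trial, apply Lemma~\ref{lem:solver} to $F^\beta$ with the variables outside $W$ fixed at zero. Suppose the run is regular so far. By Lemma~\ref{lem:work}, the restricted problem has the same minimizer $z^\circ$ as the full one. Its matrix $B$ consists of the columns of $M$ in $W$, with rows scaled by numbers in $[0,1]$. Lemmas~\ref{lem:sparse} and~\ref{lem:work} give $Q=\tO(n/\eps^2)$.

By Lemmas~\ref{lem:step} and~\ref{lem:move}, $\|z^\circ\|\le\sqrt{38T}+5$. The entries of $M$ are polynomially bounded. Hence there is a polynomially bounded $K$, depending only on $n$ and $\eps$, that exceeds both $\|\nabla F^\beta(z^\circ)\|$ and the Lipschitz constant of $\nabla F^\beta$. If $z\ge0$ and $\|z-z^\circ\|\le1/(8K)$, then for all $z'\ge0$,
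\[
\nabla F^\beta(z)\cdot(z'-z)\ge\nabla F^\beta(z^\circ)\cdot(z'-z^\circ)-\tfrac18-\tfrac18\|z'-z\|\ge-\tfrac14-\tfrac14\|z'-z\|^2,
\]
where we used $\nabla F^\beta(z^\circ)\cdot(z'-z^\circ)\ge0$. So $z$ is a center.

Let $J=O(T\log(n/\eps))$ be the bound on the total number of trials given by Lemma~\ref{lem:step}. By Markov's inequality, a choice $k=O(\log(n/\eps))$ in Lemma~\ref{lem:solver} makes the trial return a center with conditional probability at least $1-1/(4J)$. The trial costs $\tO(n/\eps^2)$ operations, including the evaluation of all cuts and of the gain. Steps 1, 2, 3 and 5 cost a further $\tO(n)$ per round. Together with Lemma~\ref{lem:work}, this gives a budget of $\tO(n^2/\eps^2)$ operations that a regular run never exceeds.

An \emph{attempt} runs the algorithm and is abandoned if it exceeds this budget. It succeeds if it finishes, $\hat y$ is defined, and
\begin{equation}\label{eq:test}
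\max_iC(i,\hat y)\le(1+\eps)\hat v .
\end{equation}
This test takes $O(nT)$ operations on stored payoffs. By Lemma~\ref{lem:noise}, $\|N\|>\nu$ with probability at most $1/4$. By a union bound, the probability that some trial begun in a regular run fails to return a center is also at most $1/4$. Outside these two events the run stays regular, and it succeeds by Lemma~\ref{lem:cert}.

We repeat attempts with fresh randomness until one succeeds. The expected number of attempts is at most $2$, and each makes at most $T$ oracle calls. Finally, $\hat v$ is the payoff of the oracle's reply to $\hat x$, so \eqref{eq:test} gives
\[
V^*\le\max_iC(i,\hat y)\le\alpha(1+\eps)\min_jC(\hat x,j)\le\alpha(1+\eps)V^* .
\]
Both guarantees follow.
\end{proof}

The number of calls is within a factor $O(\log(n/\eps))$ of the best possible for algorithms that build $\hat y$ from the oracle's replies, even when $\alpha=1$. Indeed, the game used by Hellerstein et al.\ (2019, Proposition 1) has payoffs $n$ on the diagonal and $1$ elsewhere. Its value is below $2$, and Player II needs at least $(n-1)/3$ pure strategies to hold the payoff to $4$.

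\section{Application to a Search Game}\label{sec:app}

We return to the game of Subsection~\ref{sec:example}, in which the Hider is Player I. The oracle is assembled from known results.

\begin{theorem}
Consider PREC with $n$ boxes, $m\ge n$ arcs and positive integer costs of size $n^{O(1)}$. For $1/n\le\eps\le1$, strategies for both players that guarantee the value within a factor $2(1+\eps)$ can be computed in expected time $nm^{1+o(1)}+\tO(n^2/\eps^2)$.
\end{theorem}

\begin{proof}
Let $U$ be the total cost of the boxes and let $K=\lceil4nU/\eps\rceil$. Given a Hider strategy $x$, give box $i$ the weight $\lfloor Kx_i\rfloor+1$. For any search order, the weighted search cost divided by $K$ exceeds the expected payoff against $x$ by an amount in $[0,\eps/4]$. Payoffs are at least $1$, so a $2$-approximate order for these weights is a $2(1+\eps/4)$-approximate best response.

Call a set of boxes \emph{initial} if it contains all predecessors of its members. The decomposition of Sidney (1975) repeatedly removes the largest initial set with maximum ratio of weight to cost. Any feasible order that follows these blocks is a $2$-approximation (Chekuri and Motwani 1999).

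The union of the blocks of ratio at least $\lambda$ is the largest initial set that maximizes weight minus $\lambda$ times cost. It can be found by one minimum cut computation (Picard 1976). We bisect on $\lambda$, and recurse on this set and on its complement. The ratios are at most $n^{O(1)}$ and distinct ratios differ by at least $U^{-2}$, so depth $O(\log n)$ suffices. Subproblems of equal depth are disjoint. A maximum flow in a network of size $m$ with polynomially bounded integer capacities can be found deterministically in time $m^{1+o(1)}$ (van den Brand et al.\ 2023). Hence the whole response takes time $m^{1+o(1)}$.

The $n$ payoffs of a search order are prefix sums and take time $O(n)$. Now apply Theorem~\ref{thm:main} with accuracy $\eps/2$, noting that $(1+\eps/4)(1+\eps/2)\le1+\eps$.
\end{proof}

\section{Conclusion}

For games with positive payoffs, $O(n\log(n/\eps))$ approximate best responses suffice even when the work per response is only $\tO(n/\eps^2)$. The saving in total time arises when a response costs more than linear and less than quadratic time. For $\eps<n^{-1/2}$, general cutting plane methods still have the better bound on work.

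The result is asymptotic. The logarithmic factors are large, and we have not tested the algorithm numerically. We leave open whether it can be made deterministic, and whether the same number of calls can be achieved with $\tO(n^2/\eps)$ operations.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:solver}}

\begin{proof}
Consider vectors $w=(z,r)$ with $z\ge0$ and $0\le r_s\le1$. In this proof $p$ and $q$ index the $d$ coordinates of $w$, and $\Pi_p$ is the projection onto the interval allowed for coordinate $p$. Define
\[
A(w)=\Big(z+e-B^\top r,\ \big(2\kappa_sr_s-\kappa_s-b_s+(Bz)_s\big)_s\Big).
\]
The linear part of $A$ is $D+G$, where $D$ is diagonal with entries in $[1,32]$ and $G=\left(\begin{smallmatrix}0&-B^\top\\B&0\end{smallmatrix}\right)$ is skew-symmetric. Let $w^\circ=(z^\circ,r^\circ)$, where $r^\circ_s=\psi'_{\kappa_s}(b_s-(Bz^\circ)_s)$. The optimality conditions for $z^\circ$ and $r^\circ$ say that
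\begin{equation}\label{eq:fixed}
w^\circ_p=\Pi_p\big(w^\circ_p-\eta A(w^\circ)_p\big)\quad\text{for all $p$ and all $\eta>0$.}
\end{equation}
Put
\[
\mu_q=\sum_p|G_{pq}|,\qquad L_p=\sum_q|G_{pq}|\mu_q,\qquad\eta_p=\frac1{2052(1+L_p)},\qquad Z=\sum_p\frac1{\eta_p}.
\]
Then $Z=2052(d+\sum_q\mu_q^2)=O(Q)$.

An \emph{epoch} starts from a point $\bar w$, computes $A(\bar w)$, sets $w=\bar w$, and repeats the following step $\lceil Z\rceil$ times. Choose $p$ with probability $1/(Z\eta_p)$, and then $q$ with probability $\pi_{pq}=|G_{pq}|\mu_q/L_p$. Replace $w_p$ by $\Pi_p(w_p-\eta_p\hat A_p)$, where
\[
\hat A_p=A(\bar w)_p+D_{pp}(w_p-\bar w_p)+G_{pq}(w_q-\bar w_q)/\pi_{pq}.
\]
If $L_p=0$, no $q$ is chosen and the last term is omitted. Sampling by binary search in tables of prefix sums, an epoch costs $O(Q\log d)$ operations.

Write $v=w-w^\circ$ and $\bar v=\bar w-w^\circ$. For any vector $y$, let
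\[
E_p(y)=L_p\sum_{q:\,G_{pq}\ne0}|G_{pq}|\,y_q^2/\mu_q,\qquad\text{so that}\qquad\sum_p\eta_pE_p(y)\le\frac{\|y\|^2}{2052}.
\]
Given $p$, the variable $\hat A_p-A(w^\circ)_p$ has mean $((D+G)v)_p$ and variance at most $E_p(v-\bar v)$. By Cauchy--Schwarz, $(Gv)_p^2\le E_p(v)$. Therefore
\[
\sum_p\eta_p\,\mathbb E\big(\hat A_p-A(w^\circ)_p\big)^2\le\frac{2\cdot32^2\|v\|^2+2\|v\|^2+\|v-\bar v\|^2}{2052}\le\|v\|^2+\frac18\|\bar v\|^2 .
\]
Let $v'$ be the error after the step. Projections do not increase distances, and $v^\top(D+G)v\ge\|v\|^2$. So \eqref{eq:fixed} gives
\[
\mathbb E\|v'\|^2\le\|v\|^2-\frac2Z\|v\|^2+\frac1Z\Big(\|v\|^2+\frac18\|\bar v\|^2\Big)=\Big(1-\frac1Z\Big)\|v\|^2+\frac{\|\bar v\|^2}{8Z}.
\]
At the end of the epoch, the expected squared error is at most $(\exp(-1)+1/8)\|\bar v\|^2\le\frac12\|\bar v\|^2$. Run $k$ epochs starting from $w=0$, and note that $\|w^\circ\|^2\le\|z^\circ\|^2+d$.
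\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arora S, Hazan E, Kale S (2006). A fast random sampling algorithm for sparsifying matrices. \emph{APPROX-RANDOM}.
\item Atkinson DS, Vaidya PM (1995). A cutting plane algorithm for convex programming that uses analytic centers. \emph{Math.\ Programming} 69.
\item Balamurugan P, Bach F (2016). Stochastic variance reduction methods for saddle-point problems. \emph{NIPS}.
\item van den Brand J, Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S, Sidford A (2023). A deterministic almost-linear time algorithm for minimum-cost flow. \emph{FOCS}.
\item Carmon Y, Jin Y, Sidford A, Tian K (2020). Coordinate methods for matrix games. \emph{FOCS}.
\item Chekuri C, Motwani R (1999). Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. \emph{Discrete Appl.\ Math.} 98.
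\item Diakonikolas J, Kornowski G (2026). Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.
\item Ene A, Nguyen HL (2026). A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403.
\item Garg N, K\"onemann J (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J.\ Comput.} 37.
\item Hellerstein L, Lidbetter T, Pirutinsky D (2019). Solving zero-sum games using best response oracles with applications to search games. \emph{Oper.\ Res.} 67. Preprint 2017, whose numbering we follow.
\item Jansen K, Zhang H (2008). Approximation algorithms for general packing problems and their application to the multicast congestion problem. \emph{Math.\ Programming} 114.
\item Jiang H, Lee YT, Song Z, Wong SC (2020). An improved cutting plane method for convex optimization, convex-concave games and its applications. \emph{STOC}.
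\item Koufogiannakis C, Young NE (2014). A nearly linear-time PTAS for explicit fractional packing and covering linear programs. \emph{Algorithmica} 70.
\item Lee YT, Sidford A, Wong SC (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. \emph{FOCS}.
\item Nemirovski A, Onn S, Rothblum UG (2010). Accuracy certificates for computational problems with convex structure. \emph{Math.\ Oper.\ Res.} 35.
\item Obozov M, Gasnikov A (2026). Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.
\item Picard JC (1976). Maximal closure of a graph and applications to combinatorial problems. \emph{Management Sci.} 22.
\item Russo D, Van Roy B (2013). Eluder dimension and the sample complexity of optimistic exploration. \emph{NIPS}.
\item Sidney JB (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. \emph{Oper.\ Res.} 23.
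\item Tropp JA (2011). Freedman's inequality for matrix martingales. \emph{Electron.\ Commun.\ Probab.} 16.
\item Vaidya PM (1996). A new algorithm for minimizing convex functions over convex sets. \emph{Math.\ Programming} 73.
\end{list}}

\end{document}
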